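# The vanishing time step limit of instantaneous boundary control for a melting problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The instantaneous semi-Lagrangian control of a one-phase melting problem, proposed by Mezzan and Tber, is studied as the time step $\tau$ tends to zero. The setting is a smooth domain of any dimension, with unit conductivity, a no-slip velocity and a heater separated from the isothermal wall. The initial solid fraction is bounded away from zero where it is positive. The target is an admissible state whose temperature $y_d$ is Lipschitz in space and $C^2$ near almost every point of the heater. If the control cost satisfies $\nu/\sqrt\tau\to\lambda\in[0,\infty]$, the globally optimal one-step controls converge to $(\partial_{\mathbf n}y_d)^+/(1+\lambda)$, weakly as measures for $\lambda=0$ and strongly in $L^2$ otherwise. The feedback therefore disappears in the limit. For $0<\lambda<\infty$, and under a sign condition on $\partial_{\mathbf n}y_d$, a rescaled cost is shown to give a thermostat law instead. An example shows that the limit formula can fail under arbitrarily slow outflow through the heater.

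## 1. Introduction

Instantaneous control replaces an optimal control problem for an evolution equation by one stationary problem per time step [4, 5]. Each of these problems depends on the current state, so the method is regarded as a feedback strategy. Mezzan and Tber [10] applied it to melting with convection. At each step they choose a non-negative boundary flux that minimizes an $H^1$ error in the temperature, an $L^2$ error in the solid fraction and a control cost of weight $\nu$. Their analysis concerns a single step. Our motivation is to find out which control law these steps produce when the time step $\tau$ tends to zero.

Closed-loop results for instantaneous control are known for the Burgers and Navier–Stokes equations with distributed controls [7, 8]. The closest work on boundary control is due to Tröltzsch and Wachsmuth [12], who prove convergence to a fixed point for a one-dimensional heat equation with a fixed horizon. For a nonlinear problem, Wachsmuth [13] observed numerically that the fixed point need not be the best possible one. Altmüller and Grüne [2] study how the stage cost affects the stabilizing horizon for the heat equation. Feedback laws for Stefan problems have been designed by other methods, for instance in [3, 9]. To our knowledge, the limit $\tau\to0$ of instantaneous flux control with an $H^1$ cost has not been identified, even without phase change.

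We show, under hypotheses (H1)–(H4) below on the domain, the velocity, the initial state and the target, that the limit of the globally optimal one-step controls is
$$
u_*=\frac{(\partial_{\mathbf n}y_d)^+}{1+\lambda},\qquad \lambda=\lim\frac{\nu}{\sqrt\tau}\in[0,\infty].
$$
This is an open-loop control. It does not depend on the initial state, the current state or the velocity, and it sees the target only through its slope at the heater. In particular, it can overheat the material without bound. For $0<\lambda<\infty$, and when $\partial_{\mathbf n}y_d>0$ wherever $y_d>0$ on the heater, we also show that an additional $L^2$ temperature error of weight $b/\sqrt\tau$ restores a feedback of gain $b/(1+\lambda)$.

The one-step problems are neither convex nor smooth, and we do not use multipliers. We compare the optimal flux with an arbitrary smooth one and shift the cost by a linear term, a device reminiscent of the rotated costs of [6]. The resulting inequalities telescope, and Minty's argument [11] identifies the limit. The main difficulty is that a cold solid hardly responds to one step of heating, so the controller might never start. We deduce a pointwise Robin inequality from optimality and use it twice, with a barrier, to produce a liquid layer much thicker than $\sqrt\tau$.

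## 2. State equation

### Mathematical model

Let $Q=\Omega\times(0,T)$, and let $\Gamma=\partial\Omega$ be the disjoint union of $\Gamma_C$, $\Gamma_N$ and $\Gamma_D$, with outer normal $\mathbf n$. Put $\Sigma=\Gamma_C\times(0,T)$. The temperature $y\ge0$, the solid fraction $\xi$ and the enthalpy $w=y-\xi$ satisfy
$$
\begin{cases}
\partial_tw+v\cdot\nabla w-\Delta y=0,\quad \xi\in\mathcal H(y)\quad\text{in }Q,\\
\partial_{\mathbf n}y=u\ \text{ on }\Gamma_C,\qquad \partial_{\mathbf n}y=0\ \text{ on }\Gamma_N,\qquad y=0\ \text{ on }\Gamma_D,\\
w(0)=y_0-\xi_0.
\end{cases}\tag{M}
$$
Here $\mathcal H(s)$ is $\{1\}$, $[0,1]$ or $\{0\}$ for $s<0$, $s=0$ or $s>0$ respectively. We write $\mathcal V=\{\psi\in H^1(\Omega):\psi=0\text{ on }\Gamma_D\}$. The norm and the inner product of $L^2(\Omega)$ carry no subscript, and those on the boundary carry the subscript $\Gamma$ or $\Gamma_C$. We assume the following.

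- **(H1)** $\Omega\subset\mathbb R^d$, $d\ge1$, is a bounded smooth domain. $\Gamma_D$ is closed and possibly empty. $\Gamma_C$ is relatively open, its relative boundary has surface measure zero, and $\overline{\Gamma_C}\cap\Gamma_D=\emptyset$.
- **(H2)** $v\in C^2(\overline Q;\mathbb R^d)$ and $v=0$ on $\Gamma\times[0,T]$.
- **(H3)** $0\le y_0\in\mathcal V$, $\xi_0\in\mathcal H(y_0)$, and $\xi_0$ takes values in $\{0\}\cup[c_0,1]$ for some $c_0>0$.

A *weak solution* of (M) is a pair with $0\le y\in L^2(0,T;\mathcal V)$, $\xi\in\mathcal H(y)$, $w\in H^1(0,T;\mathcal V')$ and $w(0)=y_0-\xi_0$, such that for almost every $t$
$$
\langle\partial_tw,\psi\rangle-(w,\operatorname{div}(\psi v))+(\nabla y,\nabla\psi)=(u,\psi)_{\Gamma_C}\qquad\forall\psi\in\mathcal V.
$$

### Time discretization

Let $\tau=T/N$, $t^n=n\tau$ and
$$
h=\sqrt\tau .
$$
For a given function $f$ of time we write $f^n=f(t^n)$. For a sequence $(f^n)$, the function $f_\tau$ equals $f^n$ on $(t^{n-1},t^n]$. Throughout, $\tau$ is sufficiently small and $C$ is a constant independent of $\tau$, $n$ and $\nu$.

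Fix a smooth function $\rho$ on $\overline\Omega$ that is positive in $\Omega$, equals the distance to $\Gamma$ near $\Gamma$, and satisfies $|\nabla\rho|\le1$. Put $\Omega_s=\{x\in\Omega:\rho<s\}$ and $\omega_s=(1-\rho/s)^+$. The trace inequality on the level sets of $\rho$ gives
$$
\|f\|_{L^2(\Omega_s)}^2\le Cs\|f\|_{H^1}^2.\tag{2.1}
$$

The feet of the characteristics are $X^n(x)=x-\tau v^n(x)$, and we set $\bar f^{\,n-1}=f^{n-1}\circ X^n$. By (H2), $X^n$ is a diffeomorphism of $\overline\Omega$ with $|X^n(x)-x|\le C\tau\rho(x)$ and $DX^n=I+O(\tau)$. Composition with $X^n$ therefore preserves traces. It changes $(f_1,f_2)$ by at most $C\tau\|f_1\|\|f_2\|$, and $(\nabla f_1,\nabla f_2)$ by at most $C\tau\|\nabla f_1\|\|\nabla f_2\|$. A change of variables also gives
$$
|(f\circ X^n-f,\phi\,\omega_s)|\le C\tau\|\phi\|_{C^1}\|f\|_{L^1(\Omega_{2s})}.\tag{2.2}
$$

### Variational formulation

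Let $a(\phi,\psi)=\tau^{-1}(\phi,\psi)+(\nabla\phi,\nabla\psi)$, with associated norm $\|\cdot\|_a$. Starting from $(y^0,\xi^0)=(y_0,\xi_0)$, step $n$ with flux $0\le u\in L^2(\Gamma_C)$ consists in finding $y\in\mathcal V$ and $\xi\in\mathcal H(y)$ such that
$$
a(y,\psi)=(u,\psi)_{\Gamma_C}+\tau^{-1}(\xi+\bar y^{n-1}-\bar\xi^{n-1},\psi)\qquad\forall\psi\in\mathcal V.\tag{2.3}
$$
If $y^{n-1}\ge0$ and $0\le\xi^{n-1}\le1$, this problem has a unique solution, and $y\ge0$ [10, Theorem 1]. The proof there does not depend on the dimension.

**Lemma 1.** *Let $(y,\xi)$ and $(y',\xi')$ solve (2.3), from the same previous state, with fluxes $0\le u\le u'$. Then $\xi=\bar\xi^{n-1}\mathbf 1_{\{y=0\}}$. The functions $\delta=y'-y$ and $m=\xi-\xi'$ are non-negative, and*
$$
a(\delta,\psi)+\tau^{-1}(m,\psi)=(u'-u,\psi)_{\Gamma_C}\quad\forall\psi\in\mathcal V,\qquad \|\delta\|_a\le C\|u'-u\|_{\Gamma_C}.\tag{2.4}
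$$
*If $\chi\in C^2(\overline\Omega)$ and $\tau$ is small in terms of $\|\chi\|_{C^2}$, then*
$$
\int_\Omega(\delta+m)\,e^{\rho/(2h)+\chi/\sqrt h}\le8\tau\int_{\Gamma_C}(u'-u)\,e^{\chi/\sqrt h}.\tag{2.5}
$$

*Proof.* We have $y\in H^2_{\rm loc}(\Omega)$, so $\Delta y=0$ and $\xi=\bar\xi^{n-1}-\bar y^{n-1}$ almost everywhere on $\{y=0\}$. Since $\xi\ge0$ and $\bar\xi^{n-1}\bar y^{n-1}=0$, we get $\bar y^{n-1}=0$ there. This proves the formula for $\xi$.

The identity in (2.4) is the difference of the two equations. Testing it with $(y-y')^+$ gives $\delta\ge0$. Hence $m\ge0$, and $m>0$ only where $y=0<y'$. Testing with $\delta$ gives the bound in (2.4).

Let $\psi=e^{\chi/\sqrt h}\cosh\frac{\rho-h}{2h}$. Test (2.4) with $\min(\psi,k\delta)\in\mathcal V$, discard the non-negative gradient term on $\{k\delta\le\psi\}$, and let $k\to\infty$. This yields
$$
a(\delta,\psi)+\tau^{-1}(m,\psi)\le(u'-u,\psi)_{\Gamma_C}.
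$$
For small $\tau$ we have $\partial_{\mathbf n}\psi\ge0$ and $\tau\Delta\psi\le(\frac14+C\sqrt h)\psi\le\frac12\psi$. Thus $a(\delta,\psi)\ge(2\tau)^{-1}(\delta,\psi)$, and (2.5) follows. ∎

In particular, every $\xi^n$ takes values in $\{0\}\cup[c_0,1]$. The next lemma is proved in Appendix A.

**Lemma 2.** *Let $\tau\to0$, and let non-negative fluxes $u_\tau$ converge to $u\in L^2(\Sigma)$ weakly as measures on $\overline\Sigma$. Assume that the corresponding $y_\tau$ are bounded in $L^\infty(0,T;L^2(\Omega))\cap L^2(0,T;\mathcal V)$. Then (M) has exactly one weak solution $(y,\xi)$, and*
$$
y_\tau\to y\ \text{ in }L^2(Q),\qquad y_\tau\rightharpoonup y\ \text{ in }L^2(0,T;\mathcal V),\qquad \xi_\tau\overset{*}{\rightharpoonup}\xi\ \text{ in }L^\infty(Q).\tag{2.6}
$$

## 3. Sub-optimal control problem

The following hypothesis allows the target to have a moving free boundary.

- **(H4)** $y_d\in C(\overline Q)$ is non-negative, vanishes on $\Gamma_D$, and is Lipschitz in $x$ uniformly in $t$. For every $t$, $\xi_d(t)\in\mathcal H(y_d(t))$. There is a relatively open set $\Sigma_0\subset\Sigma$ of full measure such that $y_d$ is $C^2$ in a neighbourhood, in $\overline Q$, of each point of $\Sigma_0$.

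We put $g=\partial_{\mathbf n}y_d$, which is bounded and continuous on $\Sigma_0$. Fix $b\ge0$, and let $\nu=\nu_\tau>0$. At step $n$, the control $u^n$ is any global solution of
$$
\min_{0\le u\in L^2(\Gamma_C)}J^n(u)=\frac12\|y-y_d^n\|_{H^1}^2+\frac b{2h}\|y-y_d^n\|^2+\frac12\|\xi-\xi_d^n\|^2+\frac\nu2\|u\|_{\Gamma_C}^2,\tag{O}
$$
where $(y,\xi)$ solves (2.3). The corresponding state is $(y^n,\xi^n)$. The problem of [10] is the case $b=0$. The direct method gives a solution for every $b\ge0$, as in [10, Theorem 3].

**Theorem 3.** *Assume (H1)–(H4) and $b=0$. Let $\tau\to0$ and $\nu/\sqrt\tau\to\lambda\in[0,\infty]$. Then, for any choice of global minimizers,*
$$
u_\tau\longrightarrow u_*=\frac{g^+}{1+\lambda}
$$
*weakly as measures on $\overline\Sigma$, and strongly in $L^2(\Sigma)$ if $\lambda>0$. Here $u_*=0$ if $\lambda=\infty$. The states converge, in the sense of (2.6), to the weak solution of (M) with flux $u_*$.*

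**Theorem 4.** *Assume (H1)–(H4), $b>0$, and $g>0$ at every point of $\Sigma_0$ where $y_d>0$. Let $\tau\to0$ and $\nu/\sqrt\tau\to\lambda\in(0,\infty)$. Then every subsequence has a further subsequence along which $u_\tau\to u$ in $L^2(\Sigma)$ and (2.6) holds, where $(y,\xi)$ is a weak solution of (M) with*
$$
u=\frac{\big(g+b(y_d-y)\big)^+}{1+\lambda}\qquad\text{on }\Sigma.
$$

Both theorems are proved in Section 4. Let $\mathcal T$ be the set of non-negative $C^1$ functions on $\Gamma\times[0,T]$ with compact support in $\Sigma_0$. For $\varphi\in\mathcal T$, define $p^n\in\mathcal V$ by
$$
a(p^n,\psi)=(y_d^n,\psi)_{H^1}+\frac bh(y_d^n,\psi)-(\varphi^n,\psi)_{\Gamma_C}\qquad\forall\psi\in\mathcal V.
$$
Constants may now depend on $\varphi$. We write $B_R=B_R(x_0)$ and $I_R=(t_0-R,t_0+R)$ when a point $(x_0,t_0)$ is given. The following statement about this linear problem is proved in Appendix B.

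**Lemma 5.** *We have $|p^n|\le Ch$. For every $P=(x_0,t_0)\in\Sigma_0$ and $\varepsilon>0$ there is $R>0$ such that, for small $\tau$ and $t^n\in I_R$,*
$$
\big|h^{-1}p^n-(g-\varphi)(P)\,e^{-\rho/h}-b\,y_d(P)\big|\le\varepsilon\qquad\text{in }\Omega\cap B_R.
$$
*In particular, $p_\tau/h\to g-\varphi+by_d$ locally uniformly on $\Sigma_0$.*

We use two comparison states, both computed by one step from the closed-loop state $(y^{n-1},\xi^{n-1})$. The pair $(\tilde y^n,\tilde\xi^n)$ corresponds to the flux $\varphi^n$, and $(z^n,\zeta^n)$ to the flux $0$. Let
$$
E^n(y)=\tfrac12\|y\|_{H^1}^2-(\varphi^n,y)_{\Gamma_C}.
$$

**Proposition 6.** *For every $\varphi\in\mathcal T$ and $1\le n\le N$,*
$$
\begin{aligned}
&E^n(y^n)-E^{n-1}(y^{n-1})+\frac12\|\tilde y^n-\bar y^{n-1}\|_a^2+\frac\nu2\|u^n-\varphi^n\|_{\Gamma_C}^2+\frac b{2h}\big(\|y^n\|^2-\|\tilde y^n\|^2\big)\\
&\quad\le(u^n-\varphi^n,p^n-\nu\varphi^n)_{\Gamma_C}+\frac1\tau(\xi^n-\tilde\xi^n,p^n)+C\tau\big(1+\|y^{n-1}\|_{H^1}^2+\|u^n\|_{L^1(\Gamma_C)}\big).
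\end{aligned}\tag{3.1}
$$

*Proof.* By the definition of $p^n$, and by (2.3) tested with $p^n$,
$$
J^n(u)=E^n(y)+\frac b{2h}\|y\|^2-(u,p^n)_{\Gamma_C}-\frac1\tau(\xi,p^n)+\frac12\|\xi-\xi_d^n\|^2+\frac\nu2\|u\|_{\Gamma_C}^2+\text{const}.
$$
We insert this in $J^n(u^n)\le J^n(\varphi^n)$. The two terms containing $\xi_d^n$ differ by at most
$$
\|\zeta^n-\xi^n\|_{L^1}+\|\zeta^n-\tilde\xi^n\|_{L^1}\le C\tau\big(1+\|u^n\|_{L^1(\Gamma_C)}\big),
$$
by (2.5). It remains to estimate $E^n(\tilde y^n)$.

Let $e=\tilde y^n-\bar y^{n-1}$. Since $(\tilde\xi^n-\bar\xi^{n-1},e)\le0$, testing (2.3) with $e$ gives
$$
\tau^{-1}\|e\|^2+(\nabla\tilde y^n,\nabla e)\le(\varphi^n,e)_{\Gamma_C}.
$$
Therefore, for $\tau\le\frac12$,
$$
E^n(\tilde y^n)-E^n(\bar y^{n-1})\le\Big(\frac12-\frac1\tau\Big)\|e\|^2-\frac12\|\nabla e\|^2+(\bar y^{n-1},e)\le-\frac12\|e\|_a^2+\tau\|\bar y^{n-1}\|^2.
$$
Finally, the properties of $X^n$ and the bound $|\varphi^n-\varphi^{n-1}|\le C\tau$ give $E^n(\bar y^{n-1})\le E^{n-1}(y^{n-1})+C\tau(1+\|y^{n-1}\|_{H^1}^2)$. ∎

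## 4. Vanishing time step limit

### Bounds uniform in the control cost

For $\nu\ll h$ the control cost gives no useful bound. We use instead the dissipation of the uncontrolled step.

**Proposition 7.** *For arbitrary $\nu>0$,*
$$
\|u_\tau\|_{L^1(\Sigma)}+\frac\nu h\|u_\tau\|_{L^2(\Sigma)}^2+\max_n\|y^n\|^2+\tau\sum_n\|y^n\|_{H^1}^2\le C,\tag{4.1}
$$
$$
\sum_n\|\zeta^n-\xi^n\|_{L^1}\le C\sqrt h.\tag{4.2}
$$
*As $\tau\to0$, every weak limit point of $u_\tau$ in the measures on $\overline\Sigma$ belongs to $L^2(\Sigma)$.*

*Proof.* Put $M=\|u_\tau\|_{L^1(\Sigma)}$, $D_n=\|z^n-\bar y^{n-1}\|_a$ and
$$
\mathcal E=h\Big(1+\max_{0\le n\le N}\|y^n\|_{H^1}^2+\sum_nD_n^2\Big).
$$
Take $\varphi=0$ in (3.1). The term containing $b$ is non-negative, because $y^n\ge z^n\ge0$. By Lemma 5 and (2.5), the terms containing $p^n$ are at most $Ch\|u^n\|_{L^1(\Gamma_C)}$. Gronwall's lemma gives
$$
\mathcal E+\frac\nu h\|u_\tau\|_{L^2(\Sigma)}^2\le C(h+M).\tag{4.3}
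$$

Let $0\le\psi\in\mathcal V$, $n<N$ and $\bar\psi=\psi\circ X^{n+1}$. Since $\zeta^{n+1}\le\bar\xi^n$, the equation for $z^{n+1}$ gives
$$
(\nabla\bar y^n,\nabla\bar\psi)\le-a(z^{n+1}-\bar y^n,\bar\psi).
$$
Set $G_n=D_{n+1}+\tau\|\nabla y^n\|$ for $n<N$, and $G_N=\|\nabla y^N\|$. Then
$$
(\nabla y^n,\nabla\psi)\le CG_n\|\psi\|_a\quad\text{for }0\le\psi\in\mathcal V,\qquad h\sum_nG_n^2\le C\mathcal E.\tag{4.4}
$$

Let $0\le\phi\in C^1(\overline Q)$ vanish on $\Gamma_D\times[0,T]$. With $w^n=y^n-\xi^n$, (2.3) and (4.4) give
$$
\tau(u^n,\phi^n)_{\Gamma_C}\le(w^n-\bar w^{n-1},\phi^n\omega_h)+C\tau G_n\|\phi^n\omega_h\|_a .
$$
We sum over $n$. By summation by parts, (2.2) and (2.1), the first terms on the right contribute at most
$$
C_\phi\max_n\|w^n\|_{L^1(\Omega_{2h})}\le C_\phi\sqrt{h\mathcal E}.
$$
Moreover, $h\|\phi^n\omega_h\|_a^2\le C\|\phi^n\|_\Gamma^2+C_\phi h$. The Cauchy–Schwarz inequality now gives
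$$
\int_\Sigma u_\tau\phi_\tau\le C\sqrt{\mathcal E}\,\Big(\|\phi_\tau\|_{L^2(\Gamma\times(0,T))}+C_\phi\sqrt h\Big),\tag{4.5}
$$
with $C$ independent of $\phi$. By (H1) we may choose $\phi=1$ on $\Gamma_C$, so $M\le C\sqrt{\mathcal E}$. Together with (4.3), this bounds $\mathcal E$ and the first two terms of (4.1).

By (4.5), a limit measure $\mu$ satisfies $\int\phi\,d\mu\le C\|\phi\|_{L^2(\Gamma\times(0,T))}$ for all $\phi$ as above. Its support does not meet $\Gamma_D\times[0,T]$, so it has an $L^2$ density.

Next we test (2.3) with $(1-\omega_h)y^n$, whose trace is zero. We have $2(w^n-\bar w^{n-1})y^n\ge(y^n)^2-(\bar y^{n-1})^2$, and $\|\omega_hy^n\|_a^2\le Ch^{-1}\|y^n\|_{H^1}^2$ by (2.1). With $S_n=\int_\Omega(1-\omega_h)(y^n)^2$, it follows from (2.2), (4.4) and Young's inequality that
$$
S_n-S_{n-1}+\tau\|\nabla y^n\|^2\le C\tau\big(\|y^n\|^2+\|y^{n-1}\|^2\big)+ChG_n^2 .
$$
Since $\|y^n\|^2\le S_n+C\mathcal E$ by (2.1), Gronwall's lemma completes (4.1).

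Finally, let $s=\sqrt h$. By (2.5), the contribution of $\Omega\setminus\Omega_s$ to (4.2) is at most $8Me^{-1/(2\sqrt h)}$. Since $\xi^n\le\zeta^n\le\bar\xi^{n-1}$, the contribution of $\Omega_s$ is at most
$$
2\sum_n(\bar\xi^{n-1}-\xi^n,\omega_{2s})\le2(\xi^0-\xi^N,\omega_{2s})+Cs\le Cs,
$$
by (2.2). ∎

### Onset of melting

In this subsection $\nu\le\Lambda h$ for a fixed $\Lambda$, and $(x_0,t_0)\in\Sigma_0$ satisfies $g(x_0,t_0)>0$. Since $y_d\ge0$, this forces $y_d(x_0,t_0)>0$. We choose $R_0,\gamma>0$ with the following properties:

- $(\Gamma\cap B_{R_0})\times I_{R_0}\subset\Sigma_0$, and $g\ge\gamma$ on this set;
- $|\nabla\rho|=1$ in $\Omega\cap B_{R_0}$;
- $y_d$ is $C^2$ and positive on the closure of $(\Omega\cap B_{R_0})\times I_{R_0}$, so that $\xi_d=0$ there.

The first lemma turns a liquid layer, possibly empty, into a Robin inequality.

**Lemma 8.** *Fix $0<R\le R_0$ and $r\in[0,1]$, and let $\tau$ be small. If $t^n\in I_R$ and $\xi^n=0$ in $\Omega_{rh}\cap B_R$, then*
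$$
\nu u^n+y^n\ge\frac\gamma2\,rh+\frac{c_0}4\,\tau\qquad\text{a.e. on }\Gamma\cap B_{R/2}.
$$

*Proof.* We omit the index $n$. Let $0\le\phi\in L^2(\Gamma_C)$ have integral one and vanish outside $B_{R/2}$. Let $(y_\varepsilon,\xi_\varepsilon)$ be the state with flux $u+\varepsilon\phi$, and put
$$
\delta=(y_\varepsilon-y)/\varepsilon,\qquad m=(\xi-\xi_\varepsilon)/\varepsilon .
$$
Then (2.4) and (2.5) hold with $\phi$ in place of $u'-u$. On $\{m>0\}$ we have $y=0$ and $\xi\ge c_0$. Optimality gives
$$
0\le(y-y_d,\delta)_{H^1}+\frac bh(y-y_d,\delta)-\Big(m,\frac{c_0}2-\xi_d\Big)+\nu(u,\phi)_{\Gamma_C}+O(\varepsilon),
$$
where $O(\varepsilon)$ refers to fixed $\tau$ and $\phi$. For $1+b/h\le1/\tau$, (2.4) gives
$$
(y,\delta)_{H^1}+\frac bh(y,\delta)\le a(y,\delta)=(\phi,y)_{\Gamma_C}.
$$
Since $(y_d,\delta)\ge0$, we obtain
$$
(\phi,\nu u+y)_{\Gamma_C}\ge(\nabla y_d,\nabla\delta)+\Big(m,\frac{c_0}2-\xi_d\Big)-O(\varepsilon).\tag{4.6}
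$$

Choose a smooth cutoff $0\le\eta\le1$ on $\overline\Omega$, supported in $B_R$, with $\eta=1$ in $B_{2R/3}$ and $\partial_{\mathbf n}\eta=0$. The last condition is met by making $\eta$ constant along normals in a thin fixed collar. Put
$$
\pi=\gamma h\big(e^{-\rho/h}-e^{-r}\big)+\frac{c_0\tau}2,\qquad f=(1-\eta)y_d+\eta\pi\in\mathcal V.
$$
We split $y_d=f+\eta(y_d-\pi)$ in (4.6). For the first part we use (2.4). For the second we integrate by parts, and note that its normal derivative is $\eta(g-\gamma)\ge0$. This gives
$$
(\phi,\nu u+y-\pi)_{\Gamma_C}\ge\Big(\delta,\ \Delta\big(\eta(\pi-y_d)\big)-\frac f\tau\Big)+\Big(m,\ \frac{c_0}2-\xi_d-\frac f\tau\Big)-O(\varepsilon).
$$

In $B_{2R/3}$ the coefficient of $\delta$ is
$$
\frac{\gamma e^{-r}}h-\gamma e^{-\rho/h}\Delta\rho-\frac{c_0}2-\Delta y_d,
$$
which is positive for small $\tau$. In the same ball, $m>0$ implies $\rho\ge rh$, hence $\pi\le c_0\tau/2$. So the second integrand is non-negative there too.

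Outside $B_{2R/3}$ both coefficients are $O(1/\tau)$. We apply (2.5) with $\chi=0$ in $B_{R/2}$ and $\chi=1$ outside $B_{2R/3}$, and find that this region contributes at least $-Ce^{-1/\sqrt h}$. Letting $\varepsilon\to0$ gives
$$
(\phi,\nu u+y)_{\Gamma_C}\ge\gamma h(1-e^{-r})+\frac{c_0\tau}2-Ce^{-1/\sqrt h},
$$
with $C$ independent of $\phi$. Since $\phi$ is arbitrary and $1-e^{-r}\ge r/2$, the claim follows. ∎

The second lemma turns a Robin inequality into a liquid layer.

**Lemma 9.** *Fix $0<R\le R_0$. There is $C_1$ such that the following holds for each fixed $k>0$ and all small $\tau$. If $\nu u^n+y^n\ge C_1ke^{4k}\tau$ on $\Gamma\cap B_R$ for all $t^n\in I_R$, then $\xi^n=0$ in $\Omega_{kh/2}\cap B_{R/2}$ for all $t^n\in I_{R/2}$.*

*Proof.* Define
$$
\ell^n(x)=kh\Big(1-\frac{|x-x_0|^2+|t^n-t_0|^2}{R^2}\Big)-\rho(x).
$$
It suffices to prove by induction that $\xi^n=0$ on $\{\ell^n>0\}$. This set lies in $B_R$, and it is empty for $t^n\notin I_R$, in particular for $n=0$. On it we have $\rho<kh$ and, for small $\tau$,
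$$
\tfrac12\le|\nabla\ell^n|^2\le4,\qquad|\Delta\ell^n|\le C,\qquad\ell^{n-1}\circ X^n\ge\ell^n-\sigma,\qquad\sigma=C_2kh\tau .
$$
The constant $C_2$ is independent of $k$. By the induction hypothesis, $\bar\xi^{n-1}=0$ on $\{\ell^n>\sigma\}$.

Let $\Phi\in C^1(\mathbb R)$ vanish on $(-\infty,0]$ and solve
$$
\Phi''=\frac4h\Phi'+\frac2\tau\mathbf 1_{(0,\sigma)} .
$$
Then $0\le\Phi\le\frac h4\Phi'$, and $\Phi'\le\frac{2\sigma}\tau e^{4k}$ on $[0,kh]$. The function $Y=\Phi(\ell^n)\in\mathcal V\cap W^{2,\infty}(\Omega)$ satisfies, almost everywhere on $\{\ell^n>0\}$,
$$
\Delta Y-\frac Y\tau\ge\frac1\tau\mathbf 1_{\{\ell^n<\sigma\}}+\Big(\frac2h-C-\frac1{4h}\Big)\Phi'(\ell^n)\ge\frac{\bar\xi^{n-1}}\tau .
$$
On $\Gamma$ it satisfies
$$
\nu\,\partial_{\mathbf n}Y+Y\le(2\Lambda+1)h\,\Phi'(\ell^n)\le C_1ke^{4k}\tau,\qquad C_1=2(2\Lambda+1)C_2 .
$$
Let $\psi=(Y-y^n)^+$. These two inequalities, the hypothesis and (2.3) give
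$$
\|\psi\|_a^2\le(\partial_{\mathbf n}Y-u^n,\psi)_{\Gamma_C}\le\nu^{-1}(y^n-Y,\psi)_{\Gamma_C}\le0 .
$$
Hence $y^n\ge Y>0$ on $\{\ell^n>0\}$, and $\xi^n=0$ there. ∎

**Proposition 10.** *For every $K>0$ and all small $\tau$, we have $\bar\xi^{n-1}=0$ in $\Omega_{Kh}\cap B_{R_0/32}$ whenever $t^n\in I_{R_0/32}$.*

*Proof.* Lemma 8 with $R=R_0$ and $r=0$ gives $\nu u^n+y^n\ge c_0\tau/4$. So Lemma 9 applies with $R=R_0/2$ and a small fixed $k=k_0\in(0,1]$.

We can now use Lemma 8 with $R=R_0/4$ and $r=k_0/2$, which improves the bound to $\nu u^n+y^n\ge\gamma k_0h/4$. Since $h/\tau\to\infty$, Lemma 9 applies with $R=R_0/8$ and $k=4K$. Thus $\xi^n=0$ in $\Omega_{2Kh}\cap B_{R_0/16}$ for $t^n\in I_{R_0/16}$. The claim follows from $|X^n(x)-x|\le C\tau\rho(x)$. ∎

### Proof of Theorems 3 and 4

If $\lambda=\infty$, then (4.1) gives $u_\tau\to0$ in $L^2(\Sigma)$, and Lemma 2 finishes the proof.

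Let $\lambda<\infty$. By Proposition 7 and Lemma 2, we may pass to a subsequence along which $u_\tau\rightharpoonup u$ as measures, with $0\le u\in L^2(\Sigma)$, and (2.6) holds. If $\lambda>0$, then $u_\tau\rightharpoonup u$ in $L^2(\Sigma)$ as well.

Fix $\varphi\in\mathcal T$, multiply (3.1) by $h$ and sum over $n$. Using $\varphi^0=\varphi^N=0$ and (4.1), we obtain
$$
\begin{aligned}
&\frac\nu{2h}\|u_\tau-\varphi_\tau\|_{L^2(\Sigma)}^2+\frac b2\sum_n\big(\|y^n\|^2-\|\tilde y^n\|^2\big)\\
&\qquad\le\int_\Sigma(u_\tau-\varphi_\tau)\Big(\frac{p_\tau}h-\frac\nu h\varphi_\tau\Big)+\sum_n\Big(\xi^n-\tilde\xi^n,\frac{p^n}h\Big)+Ch .
\end{aligned}\tag{4.7}
$$

*The boundary integral.* By Lemma 5, $p_\tau/h$ is bounded and converges locally uniformly on $\Sigma_0$. The limit measure of $u_\tau$ gives no mass to the null set $\overline\Sigma\setminus\Sigma_0$. Hence the integral tends to
$$
\int_\Sigma(u-\varphi)\big(g+by_d-(1+\lambda)\varphi\big).
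$$

*The latent heat term.* We claim that the last sum in (4.7) has non-positive upper limit. By (4.2), we may replace $\xi^n-\tilde\xi^n$ with $m^n=\zeta^n-\tilde\xi^n$, which satisfies $0\le m^n\le\bar\xi^{n-1}$.

Fix $\varepsilon,K>0$ and let $P\in\operatorname{supp}\varphi$. There are two cases.

- If $g(P)\le0$, then $by_d(P)=0$ under the hypotheses of either theorem. Lemma 5 gives $p^n/h\le\varepsilon$ near $P$.
- If $g(P)>0$, Proposition 10 gives $m^n=0$ on $\Omega_{Kh}$ near $P$.

Cover $\operatorname{supp}\varphi$ by finitely many such space-time neighbourhoods. Choose $0\le\chi\in C^2(\overline Q)$ that vanishes on $\operatorname{supp}\varphi$ and equals $1$ outside their union. By (2.5),
$$
\sum_n\int_\Omega m^n\,e^{\rho/(2h)+\chi^n/\sqrt h}\le8\|\varphi_\tau\|_{L^1(\Sigma)}\le C .
$$
Therefore
$$
\sum_n(m^n,p^n/h)\le C\big(\varepsilon+e^{-K/2}+e^{-1/\sqrt h}\big),
$$
with $C$ independent of $\varepsilon$ and $K$. This proves the claim.

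*The term containing $b$.* This term occurs only in Theorem 4, where $u_\tau$ is bounded in $L^2(\Sigma)$. For $f\in\mathcal V$, define $\mathcal Rf\in\mathcal V$ by $a(\mathcal Rf,\psi)=\tau^{-1}(f,\psi)$ for all $\psi\in\mathcal V$. Testing with $\mathcal Rf-f$ gives
$$
\|\nabla\mathcal Rf\|\le\|\nabla f\|,\qquad\|\mathcal Rf-f\|\le h\|\nabla f\|.
$$
Also, $\mathcal R$ preserves non-negativity and upper bounds by constants $L>0$. Put $z^n_L=\min(z^n,L)$. Convexity, and (2.4) tested with $\mathcal Rz_L^n$ and $\mathcal R\tilde y^n$, give
$$
\begin{aligned}
\tfrac12\big(\|y^n\|^2-\|\tilde y^n\|^2\big)&\ge(z_L^n,y^n-z^n)-(\tilde y^n,\tilde y^n-z^n)\\
&\ge\tau(u^n,\mathcal Rz_L^n)_{\Gamma_C}-L\|\zeta^n-\xi^n\|_{L^1}-\tau(\varphi^n,\mathcal R\tilde y^n)_{\Gamma_C}.
\end{aligned}
$$
By the bound in (2.4), $y_\tau-z_\tau$ and $\tilde y_\tau-z_\tau$ are bounded in $L^2(0,T;\mathcal V)$ and are $O(h)$ in $L^2(Q)$. Thus $\mathcal R\min(z_\tau,L)$ and $\mathcal R\tilde y_\tau$ are bounded in $L^2(0,T;\mathcal V)$, and they converge in $L^2(Q)$ to $\min(y,L)$ and $y$ respectively. Since $\|f\|_\Gamma^2\le C\|f\|\|f\|_{H^1}$, their traces converge in $L^2(\Sigma)$. Using (4.2) and then letting $L\to\infty$, we get
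$$
\liminf\ \frac12\sum_n\big(\|y^n\|^2-\|\tilde y^n\|^2\big)\ge\int_\Sigma(u-\varphi)\,y .
$$

*Identification of the limit.* Put $F=g+b(y_d-y)$. We have shown that
$$
\frac\lambda2\limsup\|u_\tau-\varphi\|_{L^2(\Sigma)}^2\le\int_\Sigma(u-\varphi)\big(F-(1+\lambda)\varphi\big),\tag{4.8}
$$
where the left side is read as $0$ if $\lambda=0$. By density, (4.8) holds for all $0\le\varphi\in L^2(\Sigma)$.

Let $u_*=F^+/(1+\lambda)$ and $F^-=F^+-F$. The choice $\varphi=(u+u_*)/2$ gives
$$
0\le-\frac12\int_\Sigma uF^--\frac{1+\lambda}4\int_\Sigma(u-u_*)^2,
$$
so $u=u_*$. For $\lambda>0$, the choice $\varphi=u$ gives strong convergence. This proves Theorem 4. For $b=0$ the limit does not depend on the subsequence, which proves Theorem 3. ∎

## 5. Examples

In all three examples $\Omega$ is an interval and $\Gamma_C=\{0\}$. We take $b=0$ and $v=0$ unless stated otherwise.

### Example 1

The first experiment of [10] has $\Omega=(0,4)$, $T=3$ and the target
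$$
y_d=(e^{t-x}-1)^+,\qquad\xi_d=\mathbf 1_{\{x>t\}},
$$
which is the solution of (M) with flux $e^t$. By Theorem 3, the controls tend to $e^t/(1+\lambda)$. The exact flux is therefore recovered if and only if $\nu=o(\sqrt\tau)$.

The parameters used in [10] give $\nu/\sqrt\tau=10^{-3}$, which is consistent with the accurate reconstruction reported there. If $\nu$ is kept fixed while the time step is refined, the controls tend to zero instead.

### Example 2

Let $\Omega=(0,2)$ with an insulated right end, and start exactly at the stationary target
$$
y_0=y_d=(1-x)^+,\qquad\xi_0=\xi_d=\mathbf 1_{(1,2)}.
$$
For $\lambda<\infty$, the limit flux is $1/(1+\lambda)$ on every time interval. Testing (M) with $1$ gives
$$
\int_\Omega y(t)\ge\frac t{1+\lambda}-\frac12 .
$$
So the limit temperature grows without bound, whereas the zero control keeps $0\le y\le1$. With $b>0$ and $0<\lambda<\infty$, Theorem 4 applies, and every limit flux vanishes whenever $y(0,t)\ge1+1/b$.

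### Example 3

Let $\Omega=(0,1)$, $\Gamma_D=\{1\}$, $(y_0,\xi_0)=(0,1)$ and $(y_d,\xi_d)=(1-x,0)$. Assume that $\nu/\tau\to\infty$ and $\lambda<\infty$. Theorem 3 gives the positive limit flux $1/(1+\lambda)$. We show that two small changes prevent the controller from starting.

One step with flux $u$ from the state $(0,1)$ satisfies, by comparison,
$$
y(x)\le\cosh\frac{(s-x)^+}h-1,\qquad\text{where }\ \sinh\frac sh=hu .
$$
Hence $y\le\tau u^2/2$, and the liquid lies in $[0,s]$ with $s\le\tau u$. Since $(y_d,y)_{H^1}=y(0)+(y_d,y)\le\tau u^2$, we get
$$
J^n(u)-J^n(0)\ge\Big(\frac\nu2-\tau\Big)u^2-\frac\tau2u,
$$
where the last term comes from the solid fraction. Every optimal flux is thus at most $\tau/(\nu-2\tau)$.

First take $v(x)=-V(1-x)$ with any fixed $V>0$. This violates (H2), although $X^n$ still maps $\Omega$ into itself. For small $\tau$ we have $X^n\ge\tau V\ge s$, so the melt is swept out and each step starts again from $(0,1)$. Consequently $u_\tau\to0$ uniformly.

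Now take $v=0$ and delete the solid fraction term from the cost. The same estimate gives $u^n=0$ for all $n$. This term is therefore needed in Theorem 3, even though it leaves no trace in the limit formula.

**Remark 11.** The theorems concern global minimizers of the spatially continuous problems, and they give no convergence rate. They do not cover the second experiment of [10], where the domain has corners, the heater touches $\Gamma_D$ and the fluid leaves through the heater. We have not proved strong convergence of the controls for $\lambda=0$, or uniqueness of the closed-loop limit in Theorem 4.

## Appendix A: proof of Lemma 2

The compactness argument is classical for degenerate parabolic equations; see [1].

For $\psi\in\mathcal V$ put $\psi_*^n=(\psi\circ(X^n)^{-1})\det D((X^n)^{-1})$. Then $\|\psi_*^n-\psi\|\le C\tau\|\psi\|_{H^1}$. By density of smooth functions in $H^1(\Omega)$,
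$$
\max_n\big\|\tau^{-1}(\psi_*^n-\psi)-\operatorname{div}(\psi v^n)\big\|\to0 .
$$
The scheme reads
$$
\tau^{-1}(w^n-w^{n-1},\psi)-\tau^{-1}(w^{n-1},\psi_*^n-\psi)+(\nabla y^n,\nabla\psi)=(u^n,\psi)_{\Gamma_C}.\tag{A.1}
$$
Pass to a subsequence along which the weak convergences in (2.6) hold, with $y\ge0$ and $0\le\xi\le1$. Multiply (A.1) by $\tau\alpha(t^n)$, where $\alpha\in C^1[0,T]$ and $\alpha(T)=0$, and sum by parts. We can pass to the limit for every $\psi\in\mathcal V$ that is continuous on $\overline{\Gamma_C}$. Such functions are dense in $\mathcal V$ by (H1). This gives the weak equation, $w\in H^1(0,T;\mathcal V')$ and the initial condition.

Taking $\psi\in H_0^1(\Omega)$ in (A.1) shows that the piecewise affine interpolants of $w^n$ are bounded in $H^1(0,T;H^{-1})\cap L^\infty(0,T;L^2)$. By the Arzelà–Ascoli theorem, $w_\tau\to w$ in $L^2(0,T;H^{-1})$. For $0\le\phi\in C_c^\infty(\Omega)$ it follows that
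$$
\int_Q\phi y^2\le\lim\int_Q\phi y_\tau^2=\lim\int_Q\phi\,w_\tau y_\tau=\int_Q\phi\,(y^2-\xi y).
$$
Hence $\xi y=0$, so $\xi\in\mathcal H(y)$, and $y_\tau\to y$ in $L^2(0,T;L^2_{\rm loc}(\Omega))$. By (2.1), the convergence holds in $L^2(Q)$.

For uniqueness, let $W$ and $Y$ be the differences of the enthalpies and of the temperatures of two solutions. Define $\theta(t)\in\mathcal V$ by $(\theta,\psi)_{H^1}=(W,\psi)$ for all $\psi\in\mathcal V$. Testing with $\theta$ gives
$$
\frac12\frac d{dt}\|\theta\|_{H^1}^2+(W,Y)=(\theta,Y)+(\theta,\theta\operatorname{div}v)_{H^1}+(\theta-\Delta\theta,v\cdot\nabla\theta).
$$
For a compactly supported Lipschitz field $v$, integration by parts gives
$$
|(\Delta\theta,v\cdot\nabla\theta)|\le C\|Dv\|_\infty\|\nabla\theta\|^2 .
$$
By (H2), our $v$ is a uniform limit of such fields with bounded Lipschitz constants. Since $\Delta\theta\in L^2(\Omega)$, the left side is at most $C\|\nabla\theta\|^2$ for it as well. As $(W,Y)\ge\|Y\|^2$, Gronwall's lemma gives $\theta=0$. Uniqueness follows, and with it the convergence of the whole sequence. ∎

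## Appendix B: proof of Lemma 5

Integration by parts gives, for $\psi\in H^1(\Omega)$,
$$
a(he^{-\rho/h},\psi)=(1,\psi)_\Gamma+(F_h,\psi),\qquad F_h=e^{-\rho/h}\Big(\frac{1-|\nabla\rho|^2}h+\Delta\rho\Big).\tag{B.1}
$$
The functions $F_h$ are uniformly bounded, because $|\nabla\rho|=1$ near $\Gamma$. Hence $q=h(1+e^{-\rho/h})$ satisfies
$$
a(q,\psi)\ge(1,\psi)_\Gamma+\frac1{2h}(1,\psi)\qquad\text{for }0\le\psi\in H^1(\Omega).\tag{B.2}
$$

Let $f$ be the mollification, at scale $h$, of a Lipschitz extension of $y_d^n$. Then $|f-y_d^n|\le Ch$, $|\nabla f|\le C$ and $|\Delta f|\le C/h$. The function $r=p^n-y_d^n+f$ is $O(h)$ on $\Gamma_D$, and for $\psi\in\mathcal V$
$$
a(r,\psi)=(\partial_{\mathbf n}f-\varphi^n,\psi)_\Gamma+\Big(\Big(1+\frac bh\Big)y_d^n+\frac{f-y_d^n}\tau-\Delta f,\ \psi\Big).
$$
By (B.2), $|a(r,\psi)|\le C\,a(q,\psi)$ for $0\le\psi\in\mathcal V$. For large $C$, the functions $(\pm r-Cq)^+$ belong to $\mathcal V$, and testing with them gives $|r|\le Cq$. Hence $|p^n|\le Ch$.

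For the second assertion, put
$$
r=p^n-h(g-\varphi)(P)e^{-\rho/h}-hb\,y_d(P),
$$
so that $|r|\le C_3h$. Let $R$ be small, let $t^n\in I_R$, and let $0\le\psi\in H^1(\Omega)$ vanish outside $B_{2R}$. We integrate $(\nabla y_d^n,\nabla\psi)$ by parts and use (B.1). This gives
$$
a(r,\psi)=\big(g^n-\varphi^n-(g-\varphi)(P),\psi\big)_\Gamma+\frac bh\big(y_d^n-y_d(P),\psi\big)+(F_h',\psi),
$$
with $F_h'$ uniformly bounded. By continuity and (B.2), $|a(r,\psi)|\le\frac\varepsilon4a(q,\psi)$ for small $R$ and $\tau$.

Choose a smooth $\chi\ge0$ with $\chi=0$ in $B_R$ and $\chi=C_3$ outside $B_{2R}$. For small $\tau$,
$$
a(h\chi,\psi)\ge-Ch\big((1,\psi)_\Gamma+(1,\psi)\big)\ge-\frac\varepsilon4a(q,\psi).
$$
The functions $\psi=(\pm r-\frac\varepsilon2q-h\chi)^+$ vanish outside $B_{2R}$, and the last two estimates give $\|\psi\|_a^2\le0$. Thus $|r|\le\frac\varepsilon2q\le\varepsilon h$ in $\Omega\cap B_R$. ∎
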